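# On a single Lagrange multiplier for all orders: shadow prices and simple singularities at rank deficiency one

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Karush-Kuhn-Tucker conditions and the strong second-order optimality condition begin a sequence of conditions on a single Lagrange multiplier. The sequence ends with the requirement that the multiplier be a shadow price, that is, that it support the optimal value function to first order. We ask which $C^\infty$ constraints, satisfying the Mangasarian-Fromovitz condition, provide a shadow price for every $C^\infty$ objective. Suppose that the active gradients satisfy exactly one linear relation, and that its Hessian is indefinite on the critical subspace. We prove that shadow prices always exist if, and only if, a scalar function built from the constraints has one of Arnold's simple singularities $A_k,D_k,E_6,E_7,E_8$, other than the real forms $D_{2l}^+$. Sufficiency does not need indefiniteness. At strict local minimizers, it gives a first-order expansion of the value function without second-order sufficient conditions. If there are two or more independent relations, and every nonzero relation has an indefinite Hessian of rank at least three on the critical subspace, then some objective has no shadow price. We also show that no finite order can replace the whole sequence.

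**Keywords:** Nonlinear optimization, constraint qualifications, shadow prices, Yuan's lemma, simple singularities.

**Mathematics Subject Classification** 90C30 · 90C31 · 90C46 · 58K40

## 1 Introduction

This paper is about optimality conditions of arbitrary order for the problem

$$\begin{array}{ll}\text{minimize}& f(x),\\ \text{subject to}& h_i(x)=0,\quad i\in\mathcal E:=\{1,\dots,m\},\\ & g_j(x)\le 0,\quad j\in\mathcal J:=\{1,\dots,p\},\end{array}\tag{1}$$

with $C^\infty$ data on $\mathbb R^n$ and feasible set $\Omega$.

A Lagrange multiplier has two uses. It enters the optimality conditions, and it estimates how the optimal value reacts to changes in the right-hand sides. Under the linear independence constraint qualification (LICQ), the unique multiplier serves both purposes. Without LICQ, one must ask whether any multiplier does. At first order, the weakest constraint qualification (CQ) is Guignard's [13]. At second order, Haeser and Ramos [14] characterized the weakest CQs under which one multiplier satisfies the weak or the strong second-order optimality condition (WSOC, SSOC). The Mangasarian-Fromovitz CQ (MFCQ) implies neither [3, 7].

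We continue this program past second order. Section 2 defines multipliers of order $k$, in such a way that order one is the Karush-Kuhn-Tucker (KKT) system and order two is SSOC. The limiting notion is that of a *shadow price*: a vector $\nu$ such that changing the right-hand sides by $u$ lowers the optimal value by at most $\langle\nu,u\rangle+o(\|u\|)$.

Two main mechanisms give a single multiplier at second order. The first is constant rank [1, 2]. It persists at all orders, since under MFCQ and the constant rank CQ, Janin's formula [16] shows that every multiplier at a strict minimizer is a shadow price. The second is Yuan's lemma on two quadratic forms [24]. Baccari and Trad [8] applied it when the multipliers form a segment, and their result on WSOC has been extended to Jacobians whose rank increases by at most one [18, 25]. Yuan's lemma has an analogue for forms of higher degree with sign structure [15], but we know of no result on whether this second mechanism produces shadow prices. Under MFCQ alone, sensitivity theory only bounds the directional derivatives of the value function [10, 12]. The exact formulas that we know require a unique multiplier, convexity, rank conditions, or assumptions involving the objective, such as second-order sufficiency [9, 11].

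We study the case where the active gradients satisfy one linear relation. This is the only way LICQ fails in generic one-parameter families [17]. The constraints then define a scalar *defect function* $G$ with a critical point, and Yuan's lemma is needed for WSOC when the Hessian of $G$ is indefinite. Under MFCQ and this indefiniteness, Theorem 3.1 states that every objective has a shadow price if, and only if, $G$ is a simple singularity in the sense of Arnold [5], other than $D_4^+,D_6^+,\dots$

For the constraints $\pm G(z)\le t$, the result is a statement about two functions. Let $G(0)=0$ and $\nabla G(0)=0$, with $\nabla^2G(0)$ indefinite. Then the implication

$$F+|G|\ge0\ \text{ near }0\quad\Longrightarrow\quad F+\theta G\ge-o(|G|)\ \text{ for some }\theta\in[-1,1]\tag{2}$$

holds for every smooth $F$ with $F(0)=0$ exactly when $G$ is one of these singularities. For quadratic forms $F$ and $G$, implication (2) is Yuan's lemma.

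Section 2 introduces the conditions and the tools. Section 3 proves the classification, treats larger rank deficiency and derives some consequences. Section 4 lists the cases left open. One planar estimate is proved in the appendix.

**Notations:** Smooth means $C^\infty$. A *germ* is a smooth function defined near the origin, and it is *flat* if its Taylor series vanishes. We write $Hd^2$ for $\langle d,Hd\rangle$. The expression $\alpha\ge-o(\beta)$ means that, for every $\varepsilon>0$, we have $\alpha\ge-\varepsilon\beta$ near the reference point. Positive constants $C$ and $\delta$ may change between occurrences. In statements about germs, $x$ and $y$ are scalar variables and $\rho:=(x^2+y^2)^{1/2}$.

## 2 Conditions of All Orders for Nonlinear Optimization

We fix a feasible point, take it to be the origin, and normalize $f(0)=0$. Inactive constraints play no role, so we assume $g(0)=0$. Put $c:=(h,g)$, $\nu:=(\lambda,\mu)$ and $L(x,\nu):=f(x)+\langle\nu,c(x)\rangle$. The multiplier set, the critical cone and the critical subspace are

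$$\Lambda:=\{\nu:\nabla_xL(0,\nu)=0,\ \mu\ge0\},$$
$$\mathcal C:=\{d: Df(0)d=0,\ Dh(0)d=0,\ Dg(0)d\le0\},\qquad S:=\ker Dc(0).$$

A multiplier $\nu\in\Lambda$ satisfies SSOC if $\nabla^2_{xx}L(0,\nu)d^2\ge0$ on $\mathcal C$, and WSOC if this holds on $S$. MFCQ requires that $Dh(0)$ be surjective and that $Dg(0)d<0$ for some $d\in\ker Dh(0)$.

A pair $(x,u)$ is *admissible* if $x$ is feasible for the right-hand side $u$, that is, if the slack $\sigma:=u-c(x)$ lies in $\{0\}\times\mathbb R^p_+$. For such pairs,

$$f(x)+\langle\nu,u\rangle=L(x,\nu)+\langle\nu,\sigma\rangle.\tag{3}$$

Under MFCQ, Robinson's theorem [20] gives, for every small admissible pair $(x,u)$ and every small $\tilde u$,

$$\text{an admissible pair }(\tilde x,\tilde u)\text{ with }\|\tilde x-x\|\le C\|\tilde u-u\|.\tag{4}$$

**Definition 2.1.** *Consider admissible pairs $(x,u)\to(0,0)$. A vector $\nu\in\mathbb R^{m+p}$ is*

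1. *a multiplier of order $k$ if $f(x)+\langle\nu,u\rangle\ge-o(\|u\|+\|x\|^k)$;*
2. *a shadow price if $f(x)+\langle\nu,u\rangle\ge-o(\|u\|)$.*

*The shadow price constraint qualification (SPCQ) holds if every smooth $f$ with a local minimum on $\Omega$ at the origin has a shadow price.*

At a strict local minimizer, let $v(u)$ be the minimum of $f(x)$ over the admissible pairs $(x,u)$ with $x$ in a small closed ball. Then $\nu$ is a shadow price exactly when $-\nu$ is a regular subgradient of $v$ at $0$. By [22, Proposition 8.5], this means that there is an exact differentiable penalty: a $C^1$ function $P$ with $\nabla P(0)=\nu$ such that $(0,0)$ locally minimizes $f(x)+P(u)$ among admissible pairs.

The link between subgradients of $v$ and second-order conditions is classical [21]. We use it in the following form.

**Proposition 2.1.** *(i) The multipliers of order one are the elements of $\Lambda$.*

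*(ii) The multipliers of order two are the elements of $\Lambda$ that satisfy SSOC.*

*(iii) A shadow price is a multiplier of every order. If MFCQ holds and $f(x)\ge\delta\|x\|^k$ on $\Omega$ near $0$, then every multiplier of order $k$ is a shadow price.*

*Proof.* (i) The variables $x$ and $\sigma$ vary independently, and $\|u\|+\|x\|$ is comparable to $\|\sigma\|+\|x\|$. The claim follows from (3).

(ii) Let $\nu$ have order two, so that $\nu\in\Lambda$. For $d\in\mathcal C$ take $x=td$ and $\sigma=-tDc(0)d$, with $t\downarrow0$. Then $u=O(t^2)$ and $\langle\nu,\sigma\rangle=0$, so (3) gives SSOC.

Conversely, let $\nu\in\Lambda$ and suppose $L(x,\nu)+\langle\nu,\sigma\rangle<-\varepsilon(\|u\|+\|x\|^2)$ along a sequence tending to zero. Then $x\ne0$ and $\|u\|+\langle\nu,\sigma\rangle=O(\|x\|^2)$. Any limit point $d$ of $x/\|x\|$ therefore lies in $\mathcal C$ and satisfies $\nabla^2_{xx}L(0,\nu)d^2\le-2\varepsilon$.

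(iii) The first claim is clear. For the second, only pairs with $f(x)+\langle\nu,u\rangle<0$ matter. For these, (4) with $\tilde u=0$ gives $\delta\|\tilde x\|^k\le f(\tilde x)\le C\|u\|$. Hence $\|x\|^k=O(\|u\|)$. □

Thus the weakest CQ for SSOC in [14, Theorem 3.3] is the order-two counterpart of SPCQ.

### 2.1 Preliminaries and Basic Results

Two germs are *equivalent* if they differ by a smooth local change of variables. A germ is *simple* if it is equivalent to $Q(w)+G_0$, where $Q$ is a nondegenerate quadratic form, possibly in no variables, and $G_0$ is one of

$$\begin{gathered}A_k:\ \pm y^{k+1}\ \ (k\ge1),\qquad D_k^\pm:\ x^2y\pm y^{k-1}\ \ (k\ge4),\\ E_6:\ x^3\pm y^4,\qquad E_7:\ x^3+xy^3,\qquad E_8:\ x^3+y^5.\end{gathered}\tag{5}$$

We call a simple germ *split* unless its type is $D_k^+$ with $k$ even.

Given $\kappa>0$, assign to $x^iy^j$ the weight $\kappa i+j$. The *weighted order* of a germ is the least weight occurring in its Taylor series. Each polynomial of type $D$ or $E$ in (5) is weighted homogeneous for one value of $\kappa$, and has no critical point except the origin. The following facts are classical [5, 6].

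**Theorem 2.1.** *(i) Let $F(z,\pi)$ be a germ that vanishes, together with its gradient, at the origin. There is a change of variables $z\mapsto(w,v)$, depending smoothly on $\pi$, after which $F=Q(w)+F_0(v,\pi)$. Here $Q=\sum\pm w_i^2$ has the same numbers of positive and negative eigenvalues as $\nabla^2_{zz}F(0)$.*

*(ii) Adding terms of higher weight to a polynomial in (5) gives an equivalent germ.*

*(iii) Simple germs have finite Milnor number, and a germ of finite Milnor number is equivalent to a polynomial. If $G$ has finite Milnor number and $F$ is a germ, then $F+\theta G$ has finite Milnor number for all but finitely many $\theta$.*

The particular polynomials in (5) enter the sufficiency proof through the next lemma, which is proved in the appendix.

**Lemma 2.1.** *Let $G_0$ be a split polynomial of type $D$ or $E$ in (5). Let $Q$ be a quadratic form, let $\xi(x,y)=O(\rho^2)$ be a vector-valued germ, and put $A:=G_0+Q(\xi)$. Let $\chi=O(\rho^4)$ be a germ with $\chi\le C|A|$ near the origin. Then there is no sequence tending to the origin along which*
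$$\chi\ge\delta|A|>0\qquad\text{and}\qquad|A|\ge\delta\|\xi\|^2.$$

## 3 The Weakest Constraint Qualification for Shadow Prices

A *relation* is a vector $\omega\in\mathbb R^{m+p}$ with $\sum_i\omega_i\nabla c_i(0)=0$. The dimension $r$ of the space of relations is the *rank deficiency*. The *Hessian of a relation* is the quadratic form

$$H_\omega:=\sum_i\omega_i\nabla^2c_i(0)\Big|_S.$$

Suppose that MFCQ holds and $r=1$. A nonzero relation $\omega$ then has entries of both signs among the inequality indices. Fix $j_0\in\mathcal J$ with $\omega_{j_0}\neq0$, and normalize $\omega_{j_0}=1$. Call $j\in\mathcal J$ *tight* if $\omega_j\neq0$, and let $\mathcal J_0$ be the set of remaining inequality indices. The gradients of the constraints other than $g_{j_0}$ are linearly independent. Hence the equations

$$h(x)=0,\qquad g_j(x)=0\ \ (j\text{ tight},\ j\ne j_0),\qquad g_j(x)+s_j^2=0\ \ (j\in\mathcal J_0)$$

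define a manifold near $(x,s)=(0,0)$. The **defect function** $G$ is the restriction of $g_{j_0}$ to this manifold. There it coincides with $\langle\omega,c\rangle$, so it has a critical point at the origin, with Hessian $H_\omega\oplus0$. Any choice of $j_0$ may be used below.

**Theorem 3.1.** *Let the constraints be smooth and satisfy MFCQ at the origin.*

*(a) SPCQ holds if $r=0$. It also holds if $r=1$ and $G$ is split simple or does not change sign near the origin.*

*(b) If $r=1$ and $H_\omega$ is indefinite, then SPCQ holds if, and only if, $G$ is split simple.*

*(c) If $r\ge2$ and $H_\omega$ is indefinite and of rank at least three for every nonzero relation $\omega$, then SPCQ fails.*

Indefiniteness cannot be dropped from (b), because $G=(x^2+y^2)^2$ is covered by (a).

The case $r=0$ is immediate. The components of $c$ are then part of a coordinate system, so we can move an admissible pair to $u=0$, keeping $\sigma$ fixed and changing $x$ by $O(\|u\|)$. For $\nu\in\Lambda$, this changes (3) by $o(\|u\|)$, and the final value is nonnegative.

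For $r=1$ we reduce the question to one about $G$ alone.

**Definition 3.1.** *A germ $\varphi$ is an obstruction for a germ $G$ if $\varphi\le C|G|$ near the origin, and $\varphi\ge|G|$ along two sequences tending to the origin, one in $\{G>0\}$ and one in $\{G<0\}$.*

The existence of an obstruction is invariant under equivalence. For a defect function, *even* will mean even in each variable $s_j$.

**Lemma 3.1.** *Under MFCQ with $r=1$, SPCQ fails if, and only if, $G$ has an even obstruction.*

*Proof.* A prime denotes deletion of the entry $j_0$. Complete $c'$ to local coordinates $(z,c')$ on $\mathbb R^n$. Admissible pairs are parametrized by $(z,\sigma,u')$, through $c'(x)=u'-\sigma'$, and $(z,s)$ are coordinates on the domain of $G$.

Let $f$ have a local minimum at the origin. Fix $\nu^0\in\Lambda$ and put $\nu^\theta:=\nu^0+\theta\omega$, so that $\Lambda=\{\nu^\theta:\theta_{\min}\le\theta\le\theta_{\max}\}$. On the pairs with $u'=0$, define the following functions of $(z,\sigma)$:

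$$U:=\langle\omega,u\rangle=\langle\omega,c(x)\rangle+\langle\omega,\sigma\rangle,\qquad \Phi_\theta:=L(x,\nu^\theta)+\langle\nu^\theta,\sigma\rangle=\Phi_0+\theta U.$$

The gradients of $L(\cdot,\nu^\theta)$ and $\langle\omega,c\rangle$ vanish at the origin. Replacing $u'$ by $0$, with $(z,\sigma)$ fixed, therefore changes both (3) and $\langle\omega,u\rangle$ by $o(\|u'\|)$. Since $\|u\|$ is comparable to $\|u'\|+|\langle\omega,u\rangle|$, the vector $\nu^\theta$ is a shadow price exactly when $\Phi_\theta\ge-o(|U|)$. Near the origin we also have

$$U=0\ \Rightarrow\ \Phi_\theta=f\ge0,\qquad \frac{\partial U}{\partial\sigma_j}=\omega_j+o(1),\qquad \frac{\partial\Phi_\theta}{\partial\sigma_j}=\nu^\theta_j+o(1).\tag{6}$$

Thus the shadow prices are the $\nu^\theta$ with $a\le\theta\le b$, where, as $(z,\sigma)\to0$,

$$a:=\limsup_{U>0}\frac{-\Phi_0}{U},\qquad b:=\liminf_{U<0}\frac{-\Phi_0}{U}.\tag{7}$$

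Choose inequality indices $j_+,j_-$ with $\omega_{j_+}>0>\omega_{j_-}$ and $\nu_{j_+}^{\theta_{\min}}=\nu_{j_-}^{\theta_{\max}}=0$. Approaching the origin along the $\sigma_{j_+}$-axis gives $a\ge\theta_{\min}$. From a point with $U>0$, increasing $\sigma_{j_-}$ by $O(U)$ leads to $U=0$ and changes $\Phi_{\theta_{\max}}$ by $o(U)$. Hence $a\le\theta_{\max}$. In the same way, $b\in[\theta_{\min},\theta_{\max}]$.

Suppose that $f$ has no shadow price, so $b<a$. Changing $\nu^0$, we may assume $a=-b=2\eta>0$. Then $\nu_j^{\pm\eta}>0$ for all tight $j$. There are points arbitrarily close to the origin with $U>0$ and $\Phi_\eta<0$. Shrink their tight slacks to zero. By (6), $\Phi_\eta$ does not increase, so $U$ never vanishes and stays positive. The same applies to points with $U<0$ and $\Phi_{-\eta}<0$.

When the tight slacks vanish and $\sigma_j=s_j^2$ for $j\in\mathcal J_0$, we have $U=G$. On this set, $\varphi:=-\Phi_0/\eta$ is even and has the two required sequences. It satisfies $\varphi\le C|G|$ by (6) and the finiteness of $a$ and $b$.

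Conversely, let $\varphi$ be an even obstruction. By Whitney's theorem on even functions [23], $\varphi(z,s)=\hat\varphi(z,(s_j^2))$ with $\hat\varphi$ smooth. Near the origin, put

$$f(x):=-\hat\varphi\big(z,(-g_j(x))_{j\in\mathcal J_0}\big)-M\sum_{j\text{ tight}}g_j(x).$$

At a feasible point $U=0$, so $|G(z,s)|\le C\sum_{j\text{ tight}}\sigma_j$, where $s_j^2=\sigma_j$ for $j\in\mathcal J_0$. Hence the origin is a local minimizer when $M$ is large. Along the two sequences, take $u'=0$ and $u_{j_0}=G$. For every $\nu$,

$$f(x)+\langle\nu,u\rangle=-\varphi+(\nu_{j_0}-M)G,$$

and this is at most $-\|u\|$ along one of them. So $f$ has no shadow price. □

The limits (7), with $(F,G)$ in place of $(\Phi_0,U)$, likewise show that (2) holds for every $F$ if, and only if, $G$ has no obstruction.

### 3.1 Sufficient Conditions for SPCQ

A germ that does not change sign has no obstruction. The next result therefore completes part (a) of Theorem 3.1. Its first step is a connectedness argument in the spirit of [24].

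**Proposition 3.1.** *A split simple germ has no obstruction.*

*Proof.* Put $G$ in normal form and suppose that $\varphi$ is an obstruction. Then $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Write $F_\theta:=\varphi-\theta G$. For $|\theta|<1$, this function is positive along both sequences and nonpositive on $\{G=0\}$.

*Step 1: $\nabla^2F_\theta(0)$ is negative semidefinite for $|\theta|<1$.* Suppose $\nabla^2F_\theta(0)d^2>0$. Since $F_\theta\le C|G|$, we have $\nabla^2G(0)d^2\ne0$. Assume it is positive, the other case being symmetric. Choose a small $\tau>0$ such that $G(\pm\tau d)>0$ and $F_\theta$ is convex in the direction $d$ on the ball of radius $2\tau\|d\|$.

Take a point $\zeta$ of the sequence in $\{G<0\}$, so close to the origin that $G(\zeta\pm\tau d)>0$. By convexity, $F_\theta\ge F_\theta(\zeta)>0$ on one of the two segments joining $\zeta$ to $\zeta\pm\tau d$. But $G$ vanishes somewhere on that segment, a contradiction.

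Consequently $\nabla^2\varphi(0)$ is negative semidefinite, and its kernel $V$ is contained in $\ker\nabla^2G(0)$. In particular, $\dim V\le2$.

*Step 2: reduction to $V$.* Use linear coordinates $(w,t)$, with $t\in V$ and $w$ in a complement of $V$. By Step 1, the functions $F_\theta$ with $|\theta|\le1/2$ are uniformly strongly concave in $w$ near the origin. Let $\xi_\theta(t)$ be their maximizers in a small ball. Then $\xi:=\xi_0$ is smooth and $\xi=O(\|t\|^2)$. Put

$$\psi(t):=\varphi(\xi(t),t)=O(\|t\|^3),\qquad A(t):=G(\xi(t),t),\qquad B(t):=\nabla_wG(\xi(t),t).$$

Clearly $\psi\le C|A|$. We claim that, along the $t$-components of the two sequences, $A$ has the sign of $G$, and

$$\psi\ge\delta|A|>0,\qquad|A|\ge\delta\|B\|^2.\tag{8}$$

Consider a point $(w,t)$ of the sequence in $\{G>0\}$, and let $0<\theta\le1/2$. The convex set $\{F_\theta(\cdot,t)>0\}$ contains $w$ and $\xi_\theta(t)$, and $G(\cdot,t)$ does not vanish on it. So $G(\xi_\theta(t),t)>0$, and the maximum value $m_\theta$ of $F_\theta(\cdot,t)$ satisfies $0<m_\theta<\psi$. Since $\nabla_wF_\theta(\xi(t),t)=-\theta B$, smoothness and strong concavity give

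$$\delta\theta^2\|B\|^2\le m_\theta-(\psi-\theta A)\le C\theta^2\|B\|^2.$$

The left inequality with $\theta=1/2$ yields $A>\delta\|B\|^2$. The right one, with a small fixed $\theta$, then yields $\psi\ge\theta A/2$. Negative values of $\theta$ handle the other sequence. This proves (8), which excludes $V=\{0\}$.

*Step 3: $\dim V=1$.* If $A$ were flat, then $B$ would be flat by (8). Since $A'=\partial_tG+\langle B,\xi'\rangle$, the whole gradient of $G$ would be flat along the curve $(\xi(t),t)$. This is impossible, because the normal forms satisfy $\|\nabla G(\zeta)\|\ge\delta\|\zeta\|^N$ for some $N$.

So $A$ has finite order, and this order is odd because $A$ changes sign. By (8), the leading term of $\psi$ is positive on both sides of the origin, and its order is at most that of $A$. Being even, its order is strictly smaller. This contradicts $\psi\le C|A|$.

*Step 4: $\dim V=2$.* Now $G=Q(w)+G_0(x,y)$ has type $D$ or $E$, and we may take $t=(x,y)$. Then $A=G_0+Q(\xi)$, and $\|B\|$ is comparable to $\|\xi\|$.

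The cubic parts of $\psi$ and $A$ satisfy $\psi_3\le C|A_3|$. Both are odd, so $|\psi_3|\le C|A_3|$. The form $A_3$ is $y(x-y)(x+y)$, $x^2y$ or $x^3$, in each case a product of real linear forms. It follows that $\psi_3=\theta A_3$ for a constant $\theta$.

Thus $\chi:=\psi-\theta A$ is $O(\rho^4)$ and satisfies $\chi\le C|A|$. Along one of the two sequences $\theta A\le0$, and there $\chi\ge\psi$. Now (8) contradicts Lemma 2.1. □

### 3.2 Necessary Conditions for SPCQ

Together with Lemma 3.1, the next result proves the remaining implication in part (b).

**Proposition 3.2.** *Assume MFCQ, $r=1$, and that $H_\omega$ is indefinite. If $G$ is not split simple, then it has an even obstruction.*

*Proof.* Apply Theorem 2.1(i) with the $s_j^2$ as parameters. This gives coordinates that respect evenness, in which

$$G=Q(w)+G_0(v,s),\qquad Q=w_1^2-w_2^2\pm\cdots.$$

The germ $G_0$ is even and has order at least three. We call $(v,s)$ the *residual variables*, and write $F$ for the cubic part of $G_0$. Linear changes of $v$ and rescalings of the $s_j$ will be used freely.

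*A lifting device.* Let $t$ consist of one or two residual variables. Let $\psi(t)$ and $\xi(t)$ be even germs vanishing at $0$, with $\xi$ taking values in the $w$-space. Collect $w-\xi(t)$ and the other residual variables in a vector $\Delta$. Let $A(t)$ and $B(t)$ be the values of $G$ and $\nabla_\Delta G$ at $\Delta=0$. Suppose that

$$\psi+\|B\|^2\le C|A|\quad\text{wherever }\psi>0,\tag{9}$$

and that $\psi\ge\delta|A|$ along two sequences tending to $0$, on which $A$ is positive and negative respectively. Wherever $\psi>0$, Taylor's formula and (9) give

$$|A|\le|G|+\|B\|\|\Delta\|+C\|\Delta\|^2\le|G|+\tfrac12|A|+C\|\Delta\|^2.$$

Hence $(\psi-M\|\Delta\|^2)/\delta$ is an even obstruction for large $M$.

We use the device in five cases. In the first four, $t=(x,y)$. We take $\xi=0$ unless stated otherwise.

*Case 1: $F$ vanishes on the $(x,y)$-plane.* Take $\xi=(Rx^2,Ry^2,0,\dots,0)$ and $\psi=(x^2-2y^2)(2x^2-y^2)$. Then $B=O(\rho^2)$ and $A=R^2(x^4-y^4)+O(\rho^4)$, where the last term does not depend on $R$. Where $\psi>0$ we have $|x^4-y^4|\ge\rho^4/3$, so (9) holds for large $R$. The two axes supply the sequences.

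*Case 2: the restriction of $F$ to the $(x,y)$-plane has two nonreal roots.* We may assume that this restriction is $x(x^2+y^2)$, where $x$ is not a slack variable. Take $\psi=x(x^2-y^2)-R\rho^4$. Where $\psi>0$ we have $|x|\rho^2>R\rho^4$. For large $R$ this gives $|A|\ge|x|\rho^2/2$, and (9) follows from $B=O(\rho^2)$. Use the rays $\{y=0,\ x>0\}$ and $\{y=2x,\ x<0\}$.

*Case 3: $G_0=G_0(x,y)$, $F=x^3$, and $G_0$ has no terms $y^4,xy^3,y^5$.* Here $B=0$ and

$$A-x^3=O(y^6+|x|y^4+x^2y^2+|x|^3\rho).$$

Take $\psi=y^2(x^2-R^2y^4)$ with $R$ large. Where $\psi>0$ we have $|x|>Ry^2$, so $|A|\ge|x|^3/2$ and $\psi\le|x|^3/R$. Use the curves $x=\pm2Ry^2$.

*Case 4: $G_0=\alpha(y)+x^2\beta(x,y)$, where $\beta=y+O(\rho^2)$ and $\alpha$ has odd order $N\ge5$ and positive leading coefficient.* Again $B=0$. Take $\psi=x^2\beta-\alpha-x^4$. The terms $\alpha$ and $x^2\beta$ can have opposite signs only where $y=O(x^2)$. Hence

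$$\psi\le|A|+Cx^{2N}-x^4\le|A|$$

near the origin. Use the curves $\{x=0,\ y<0\}$ and $\{x=Ry^{(N-1)/2},\ y>0\}$, with $R$ large.

*Case 5: $G_0=\alpha(y)$ or $G_0=\alpha(y)+x^2\beta(x,y)$, with $\alpha$ flat.* There is an even flat germ $\eta(y)$, positive for $y\ne0$, with $\eta^2\ge4|\alpha|$. Indeed, let $\vartheta\ge0$ be smooth, equal to $1$ on $[1,2]$ and supported in $[1/2,4]$, and put

$$\eta(y):=\sum_{i\ge i_0}\Big(e^{-2^i}+2\max_{|\tau|\le2^{1-i}}|\alpha(\tau)|^{1/2}\Big)\vartheta(2^i|y|),$$

with $i_0$ large. Take $t=y$ and

$$\xi=\eta\cdot(\cos y^{-2},\sin y^{-2},0,\dots,0),\qquad\psi=\eta^2\big(\cos^2(2y^{-2})-\tfrac14\big).$$

These germs are smooth because $\eta$ is flat. We have $A=\eta^2\cos(2y^{-2})+\alpha$ and $B=O(\eta)$. Where $\psi>0$, it follows that $|A|\ge\eta^2/4$, which gives (9). Use the points at which $\cos(2y^{-2})=\pm1$.

*The cases are exhaustive.* If there are at least two slack variables, then $F$ vanishes on the plane of two of them, and Case 1 applies. So assume that there is at most one.

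If $\dim v\ge3$, restrict $F$ to a three-dimensional subspace of the $v$-space. If the restriction is zero or has a real linear factor, Case 1 applies. Otherwise it defines an irreducible real cubic curve, with infinitely many real points and finitely many singular ones. The curve contains no line, so it has a regular real point of nonzero curvature. Moving the tangent line slightly away from the curve splits the double intersection into a nonreal pair. This gives Case 2.

If $\dim v=2$ and there is one slack variable, then $F=F_0(v)+s^2\ell(v)$ with $\ell$ linear. If $F_0(v_0)\ell(v_0)>0$ for some $v_0$, Case 2 applies to the plane spanned by $v_0$ and the $s$-axis. Otherwise $F_0$ and $\ell$ have a common zero $v_0\ne0$. This follows from the odd degree of $F_0$ when $\ell=0$, and from $F_0\ell\le0$ when $\ell\neq0$. Then Case 1 applies.

With at most one residual variable, $G$ has type $A_k$ or falls under Case 5.

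It remains to consider exactly two residual variables. If $F$ has three distinct real roots, the type is $D_4^-$. Outside Cases 1 and 2, we may therefore assume $F=x^3$ or $F=x^2y$. A slack variable, if present, is $y$ in the first form and $x$ in the second.

If $F=x^3$, the first nonzero coefficient among those of $y^4,xy^3,y^5$ gives type $E_6,E_7,E_8$ respectively, by Theorem 2.1(ii). If all three vanish, Case 3 applies.

If $F=x^2y$, apply the implicit function theorem to $y^{-2}\partial_xG_0(\tau y,y)=2\tau+O(y)$. It gives a smooth curve $x=\gamma(y)=O(y^2)$ on which $\partial_xG_0=0$. When $x$ is a slack variable, $\gamma=0$. Replacing $x$ by $x-\gamma(y)$, we obtain $G_0=\alpha(y)+x^2\beta(x,y)$ with $\beta=y+O(\rho^2)$ and $\alpha=O(y^4)$. Outside Cases 4 and 5, Theorem 2.1(ii) shows that this germ is split of type $D$. □

Part (c) of Theorem 3.1 follows from Proposition 2.1 and a failure at second order. The construction generalizes the examples of [3, 7]. Rank-two forms are also exceptional in the related results of [4].

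**Proposition 3.3.** *Under the hypotheses of Theorem 3.1(c), some smooth objective has a strict local minimizer at the origin at which no multiplier satisfies WSOC.*

*Proof.* Let $\nu^0:=(0,(1,\dots,1))$, and let $P$ be the set of relations $\omega$ such that $\nu^0+\omega$ has nonnegative inequality entries. By MFCQ, $P$ is a polytope of dimension $r$. For $d\in S$, consider the face of $P$ on which $\omega\mapsto H_\omega d^2$ is maximal.

Forms of rank at least three are irreducible, and independent relations have nonproportional Hessians. Hence the vectors $d$ for which this face has dimension at least two lie in an algebraic set of codimension at least two. Remove this set from $S$, together with the kernels of the forms $H_{\omega-\omega'}$ for distinct vertices $\omega,\omega'$. The remainder is connected and dense. If the face were always a vertex there, it would always be the same vertex, contradicting indefiniteness.

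So there is $d_1$ in the remainder whose face is an edge $[\omega^1,\omega^2]$. Put $H:=H_{\omega^1-\omega^2}$, and let $\omega^*$ be another vertex. Since $H$ is indefinite, any form that is nonnegative on the cone $\{Hd^2=0\}$ becomes positive semidefinite after adding a multiple of $H$ [19]. By hypothesis this is impossible for $H_{\omega^1-\omega^*}$. Hence there is $d_2$ with $Hd_2^2=0$ and $H_{\omega^*}d_2^2>H_{\omega^1}d_2^2$. Regular points are dense in this cone, and no open piece of it lies in a hyperplane. We may therefore also require $\langle d_1,Hd_2\rangle\ne0$.

Now maximize $H_\omega d_1^2+\tau H_\omega d_2^2$ over $P$. The vertices $\omega^1$ and $\omega^2$ are optimal for small $\tau>0$, but not for large $\tau$. At the last value $\tau_0$ for which they are optimal, a third vertex $\omega^3$ is optimal too, and $H_{\omega^3}$ differs from $H_{\omega^1}$ at both $d_1$ and $d_2$.

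On $\Pi:=\operatorname{span}\{d_1,d_2\}$, the form $H$ vanishes only on the lines through $d_1$ and $d_2$. So the three forms $H_{\omega^i}$ never all agree on $\Pi\setminus\{0\}$. Let $\bar\omega$ be the average of the three vertices. By compactness of the unit sphere, there are $M,\varepsilon>0$ such that

$$\max_{\omega\in P}H_{\omega-\bar\omega}d^2+M\operatorname{dist}(d,\Pi)^2\ge2\varepsilon\|d\|^2\qquad(d\in S).$$

Take

$$f(x):=-\langle\nu^0+\bar\omega,c(x)\rangle+\tfrac M2\operatorname{dist}(x,\Pi)^2-\tfrac\varepsilon2\|x\|^2.$$

Then $\Lambda=\nu^0+P$, $\mathcal C=S$, and $\max_{\nu\in\Lambda}\nabla^2_{xx}L(0,\nu)d^2\ge\varepsilon\|d\|^2$ on $\mathcal C$. This is the standard sufficient condition for a strict local minimum [9, Proposition 5.48]. On the other hand, $\bar\omega$ is optimal at $\tau_0$, so every $\nu\in\Lambda$ satisfies

$$\nabla^2_{xx}L(0,\nu)d_1^2+\tau_0\nabla^2_{xx}L(0,\nu)d_2^2<0.\qquad\square$$

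| Rank deficiency | Assumption, besides MFCQ | SPCQ |
|---|---|---|
| $0$ | none | holds |
| $1$ | $G$ split simple or of constant sign | holds |
| $1$ | $H_\omega$ indefinite, $G$ not split simple | fails |
| $\ge2$ | all $H_\omega$ with $\omega\ne0$ indefinite and of rank $\ge3$ | fails |

Table 1: Summary of Theorem 3.1.

### 3.3 Consequences for Sensitivity and for Finite Orders

If $\mathcal J_0$ has two or more elements, $G$ is never simple. These constraints cause no difficulty when their multipliers are positive.

**Corollary 3.1.** *Assume MFCQ and $r=1$. Consider the smooth objectives that have a local minimum at the origin and a multiplier with $\mu_j>0$ for all $j\in\mathcal J_0$. If $G|_{s=0}$ is split simple, each of them has a shadow price. This applies in particular when $H_\omega$ is nonsingular. If $H_\omega$ is indefinite, the condition is also necessary.*

*Proof.* In the proof of Lemma 3.1, treat every inequality as tight. Shrinking the slacks only requires $\nu_j^{\pm\eta}>0$, which now holds for every $j$. The objective built from an obstruction has the multiplier $\mu=(M,\dots,M)$. The proofs of Propositions 3.1 and 3.2 apply to $G|_{s=0}$. (If $S=\{0\}$, this germ is zero and has no obstruction.) □

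The shadow prices determine the value function to first order, with no second-order assumption on the objective.

**Corollary 3.2.** *Assume MFCQ, $r=1$, and that $G$ is split simple. Let the origin be a strict local minimizer of a smooth $f$. Then the shadow prices form a nonempty compact segment $\Lambda^*$, possibly a point, and*

$$v(u)=\max_{\nu\in\Lambda^*}\langle-\nu,u\rangle+o(\|u\|).$$

*Proof.* In the notation of Lemma 3.1, $\Lambda^*=[\nu^a,\nu^b]$. This gives the lower estimate for $v$. For the upper estimate we treat $\langle\omega,u\rangle\ge0$, the other case being symmetric.

We first show that, for values $\theta<a$ arbitrarily close to $a$, there is a continuous path leaving the origin along which $U>0$ and $\Phi_\theta<0$. If $a=\theta_{\min}$, use the $\sigma_{j_+}$-axis. Otherwise, by Theorem 2.1(iii), choose $\theta\in(\theta_{\min},a)$ such that $\Phi_\theta$, viewed on the domain of $G$, is equivalent to a polynomial. Shrinking tight slacks as before shows that $\{\Phi_\theta<0,\ G>0\}$ accumulates at the origin. In a small ball, $\{\Phi_\theta<0\}$ has finitely many components, and $G$ does not vanish on them by (6). The curve selection lemma gives the path.

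For small $u$, take the first point $(z,\sigma)$ of the path at which $U=\langle\omega,u\rangle$. Together with $u'$, it defines an admissible pair $(x,\tilde u)$ with $\tilde u-u=o(\|u\|)$ and $f(x)+\langle\nu^\theta,\tilde u\rangle\le o(\|u\|)$. By (4), $v(u)\le-\langle\nu^\theta,u\rangle+o(\|u\|)$. Now let $\theta\uparrow a$. □

The excluded singularities show that no finite order suffices.

**Corollary 3.3.** *Let $l\ge2$, and consider the constraints $\pm y(x^2+y^{2l-2})-t\le0$ in $\mathbb R^3$. Every smooth objective with a local minimum at the origin has a multiplier of order $2l-2$. The objective $t-y(x^2-y^{2l-2})$ is minimized at the origin and has no multiplier of order $2l-1$.*

*Proof.* Write $\zeta=(x,y,t)$. Changing the sign of $y^{2l-2}$ in the constraints alters them by $O(\|\zeta\|^{2l-1})$ and gives a defect function of type $D^-_{2l}$. If $f$ has a local minimum on the original set, then $f+\varepsilon\|\zeta\|^{2l-2}$ has one on the modified set. By Theorem 3.1(a), it has a shadow price $\nu_\varepsilon$, which lies in the compact set $\Lambda$. For the original constraints this gives

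$$f(\zeta)+\langle\nu_\varepsilon,u\rangle\ge-\varepsilon\|\zeta\|^{2l-2}-o(\|u\|+\|\zeta\|^{2l-2}).$$

Any limit point of $\nu_\varepsilon$ as $\varepsilon\downarrow0$ has order $2l-2$.

The stated objective is nonnegative on $\Omega$. Suppose that $(\mu_1,\mu_2)$ has order $2l-1$, and take $t=0$ and $u=c(\zeta)$. The curve $\{x=0,\ y<0\}$ forces $\mu_1-\mu_2\le-1$. The curve $\{x=2y^{l-1},\ y>0\}$ forces $\mu_1-\mu_2\ge3/5$. □

## 4 Conclusions

Under MFCQ with rank deficiency one, Yuan's lemma always gives a multiplier satisfying WSOC. When the Hessian of the relation is indefinite, we have determined exactly when every smooth objective also has a shadow price: the defect function must be a split simple singularity. In this setting, the weakest constraint qualification is thus an explicit list of normal forms.

The classification does not cover all systems satisfying MFCQ. For $r=1$, we have no necessary condition when $H_\omega$ is semidefinite and $G$ changes sign. For $r\ge2$, we have not treated systems in which some nonzero relation has a Hessian that is semidefinite or of rank two. Finally, Case 5 of Proposition 3.2 uses flat functions, so the list may be larger if only analytic objectives are allowed.

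## A Proof of Lemma 2.1

Suppose that such a sequence exists. Fix $\kappa>0$ and put $T_\tau(x,y):=(\tau^\kappa x,\tau y)$. If a germ $F$ has weighted order at least $d$, then $\tau^{-d}F\circ T_\tau$ converges in $C^1$ on bounded sets, as $\tau\downarrow0$, to the part $F_d$ of weight $d$. This has two consequences.

**(S1)** If $A$ and $\chi$ have weighted order at least $d$, then $\chi_d\le C|A_d|$ on $\mathbb R^2$.

**(S2)** Suppose that $A$ has weighted order at least $d$, and $\chi$ has weighted order greater than $d$. Write the points of the sequence as $T_\tau(q)$ with $\|q\|=1$. Then every limit point of the $q$'s is a critical point of $A_d$.

Statement (S1) is immediate. For (S2), let $A^\tau$ and $\chi^\tau$ be the rescaled functions. Since $\chi^\tau\to0$ in $C^1$, we have $A^\tau(q)\to0$. If $\nabla A_d\neq0$ at the limit point, then $A^\tau$ has a zero within distance $C|A^\tau(q)|$ of $q$. At that zero $\chi^\tau\le0$. Hence $\chi^\tau(q)\le o(|A^\tau(q)|)$, contrary to the choice of the sequence.

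The origin is the only critical point of $G_0$. By (S2), it suffices to show that, for the weights of $G_0$, both $A-G_0$ and $\chi$ have higher weighted order than $G_0$. For $D_4^-$ this holds with $\kappa=1$.

**Types $E_6,E_7,E_8$.** Here $\kappa=4/3,\ 3/2,\ 5/3$ respectively, and $G_0$ has weight $3\kappa$. Write

$$\chi=\alpha y^4+\beta xy^3+\gamma y^5+\tilde\chi,$$

where every Taylor monomial of $\tilde\chi$ is divisible by one of

$$x^4,\quad x^3y,\quad x^2y^2,\quad xy^4,\quad y^6.\tag{10}$$

Along the sequence $A=O(\rho^4)$, so $x=O(|y|^{4/3})$. By the intermediate value theorem, $A(\cdot,y)$ also has a zero with $x=O(|y|^{4/3})$ for every small $y\ne0$. In such a region, $\chi=\alpha y^4+o(y^4)$. Since $\chi>0$ along the sequence and $\chi\le0$ at the zeros of $A$, we get $\alpha=0$.

It follows that $\|\xi\|^2=o(y^4)$ along the sequence, so $\xi$ has no term in $y^2$. Every monomial of $Q(\xi)$ is then divisible by one in (10). These all have weight greater than $3\kappa$, because $\kappa<2$. It remains to consider $\beta xy^3+\gamma y^5$.

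- For $E_6$, both terms have weight greater than $4$.
- For $E_7$, the term $y^5$ has higher weight, and (S1) at the points $(\pm1,-1)$ gives $\beta=0$.
- For $E_8$, (S1) with $d=14/3$ gives $\beta=0$. Then (S1) with $d=5$, at the points $\pm(1,-1)$, gives $\gamma=0$.

**Split types $D_k$, $k\ge5$.** By (S2) with $\kappa=1$ and $d=3$, we have $x=o(|y|)$ along the sequence. Let $l\in\{2,3,\dots,\infty\}$ be the order of $\xi(0,y)$, and put $N:=\min\{k-1,2l\}\ge4$. In the sector $|x|\le|y|$ we have $\xi=\xi(0,y)+O(|xy|)$. Therefore

$$|A|\le C(x^2|y|+|y|^N),\qquad x^2|y|\le2|A|+C|y|^N.\tag{11}$$

In the same sector,

$$\chi=\alpha(y)+\beta(y)x+O(x^2y^2),$$

where now $\alpha$ and $\beta$ are germs and $\beta=O(|y|^3)$.

Insert $x=\delta\beta(y)/|y|$, with $\delta$ small, in $\chi\le C|A|$. By (11), for small $y$ of either sign,

$$\alpha+\delta\beta^2/|y|\le C|y|^N.\tag{12}$$

Next, combine $\chi\ge\delta|A|$ with (11) and the inequality $\beta x\le\varepsilon x^2|y|+\beta^2/(4\varepsilon|y|)$. For every small $\varepsilon>0$, eventually along the sequence,

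$$\alpha+\frac{\beta^2}{4\varepsilon|y|}\ge-C\varepsilon|y|^N,\tag{13}$$

where $C$ does not depend on $\varepsilon$.

Unless $\beta$ is flat, $\beta^2/|y|$ is comparable to $|y|^i$ for an odd integer $i$. If $i<N$, then (12) forces $\alpha$ to have a negative leading term of even order less than $i$. This contradicts (13). So $\beta^2/|y|=O(|y|^N)$. Now (12) and (13) give $\alpha=O(|y|^N)$ as well.

Take $\kappa=(N-1)/2$. Both $A$ and $\chi$ have weighted order at least $N$, and

$$A_N=x^2y+ey^N,\qquad\chi_N=\alpha_0y^N+\beta_0xy^{(N+1)/2}$$

for some constants $e,\alpha_0,\beta_0$. The last term is absent when $N$ is even.

If $N$ is even, $A_N$ vanishes at some point with $y\ne0$, so (S1) gives $\alpha_0\le0$. Also $\beta^2/|y|=o(|y|^N)$, so letting $\varepsilon\downarrow0$ in (13) gives $\alpha_0\ge0$.

If $N$ is odd, then $N=k-1<2l$ and $k$ is even. Since $G_0$ is split, $e=-1$. Thus $A_N$ vanishes at the four points $(\pm1,\pm1)$, and (S1) gives $\alpha_0=\beta_0=0$.

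In both cases, $\chi$ has weighted order greater than $N$. Along the sequence, (11) now gives

$$\chi=o(x^2|y|+|y|^N)=o(|A|+|y|^N).$$

Hence $|A|=o(|y|^N)$ and $x^2|y|=O(|y|^N)$ there. Using $|A|\ge\delta\|\xi\|^2$, we obtain

$$\|\xi(0,y)\|^2\le2\|\xi\|^2+Cx^2y^2=o(|y|^N).$$

Therefore $N<2l$, so $N=k-1$ and $A_N=G_0$. This contradicts (S2). □
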